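\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{condP}{Condition P$'$}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Os}{\Omega^\star}
\newcommand{\Gs}{G^\star}
\newcommand{\hO}{\widehat\Omega}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\lmax}{\lambda_{\max}}

\title{The exact concentration radius of the empirical $G$-Wishart posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Martin (2019) gave the squared Hellinger concentration rate $(p+s)\log p/n$ for a posterior based on an empirical $G$-Wishart prior. Their theorem assumes a decomposable true graph with $s$ edges, a dimension $p\asymp n^c$ with $c<1$, a bounded shape parameter $\delta$, and a sieve for the prior center. We remove these four restrictions and sharpen the rate. For large $\delta$, the factor $\log p$ is paid only for weak edges. The term $p$ disappears when the scales of the variables are ignored, so the dependence structure can be learned with $p$ nearly exponential in $n$. When weak edges are few, we find the exact radius: the squared Hellinger distance from a posterior draw to the truth is asymptotic to $\{1+n/(\alpha n+\delta-2)\}(p+s)/(8n)$, where $\alpha$ is the power on the likelihood. Ignoring scales replaces $p+s$ by $s$. For $\delta/n\to\infty$, no procedure has a smaller constant, even if it is given the graph. These results need no bound on the condition number.
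\end{abstract}

\section{Introduction}

When many variables are recorded together, one usually wants to know which of them interact directly, and how strongly. For a Gaussian vector of length $p$, both answers are in the precision matrix $\Omega$, whose non-zero off-diagonal entries define the conditional independence graph. If the graph has $s$ edges, there are $p+s$ parameters, and $p$ of them merely fix the units of measurement. We ask how closely a posterior distribution based on $n$ observations can match an analyst who already knows the graph.

For the graphical lasso, Rothman et al.\ (2008) obtained the squared Frobenius rate $(p+s)\log p/n$ under eigenvalue bounds, and dropped the term $p$ by passing to the inverse correlation matrix. Sun et al.\ (2017) reduced the latter rate to $s/n$ with a non-convex penalty, assuming bounded eigenvalues, $n\gtrsim s\log p$, and that every edge is strong. Without eigenvalue bounds, Devroye et al.\ (2020) found the minimax squared total variation rate $(p+s)/n$ for a known graph, and the upper bound $(p+s)\log p/n$ for an unknown one. In the normal means model, Ndaoud (2019) described how strong signals remove the logarithm.

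On the Bayesian side, the rate $(p+s)\log p/n$ was reached by Banerjee and Ghosal (2015) and, for $G$-Wishart priors on decomposable graphs, by Sarkar et al.\ (2023). The latter also prove a Bernstein--von Mises theorem, which for bounded degrees requires $p^2\log^3p=o(n)$. Niu et al.\ (2021) and Lee and Cao (2021) established selection consistency among decomposable graphs. Lee and Cao allow $p\gg n$, with $s$ at most of order $(n/\log p)^{1/3}$.

Liu and Martin (2019), building on the data-driven priors of Martin and Walker (2019), centered a $G$-Wishart prior at the maximum likelihood estimator for each graph. Their Theorem~1 again gives the rate $(p+s)\log p/n$. They raise the questions of non-decomposable truths, of $p>n$, and of a shape parameter of order $n$. Their theorem also uses a sieve that their computations omit.

Here we analyze their posterior without the sieve; it is recalled in Section~\ref{s:model}. Section~\ref{s:main} has the results. Theorem~\ref{t:rate} is a finite-sample bound that answers the three questions and improves the rate. Theorem~\ref{t:exact} identifies the radius, including its constant, when weak edges are few and the number of parameters is $o(n)$. Theorem~\ref{t:lower} gives matching lower bounds. We know of no earlier result that determines the radius of a posterior over unknown graphs in this range. Section~\ref{s:end} lists what remains open, and the proofs are in the appendices.

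\section{Model specification}\label{s:model}

\subsection{Likelihood}

The data $X$ consist of $n$ independent $\mathsf N_p(0,\Omega^{-1})$ rows, $p\ge2$. With $\hS=X^\top X/n$, the likelihood is
\[ L_n(\Omega)\propto|\Omega|^{n/2}\exp\{-\tfrac n2\tr(\hS\Omega)\}. \]
For a graph $G$, let $|G|$ be its number of edges and $q(G)$ its number of non-isolated vertices. Let $\Pp_G$ be the set of positive definite matrices whose off-diagonal entries vanish outside $G$. If $q(G)\le n$, then $L_n$ almost surely has a unique maximizer $\hO_G$ over $\Pp_G$. The likelihood equations give, for $\Omega\in\Pp_G$,
\begin{equation}\label{e:phi}
\log\frac{L_n(\hO_G)}{L_n(\Omega)}=\frac n2\phi(\Omega),\qquad
\phi(\Omega)=\tr(\hO_G^{-1}\Omega-I)-\log|\hO_G^{-1}\Omega|.
\end{equation}

\subsection{Prior}

The prior on graphs is $\pi(G)\propto p^{-a|G|}\,1\{q(G)\le\bar q\}$. For $\bar q\ge p$ this is the prior of Liu and Martin. For large $p$, the truncation ensures that $\hO_G$ exists, and it uses no knowledge of the truth.

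Let $\delta>2$ and $\nu=\delta-2$. Given $G$, the prior on $\Omega$ is the $G$-Wishart distribution $\mathsf W_G(\delta,\nu\hO_G^{-1})$. Its density on $\Pp_G$ is $e^{-\nu\phi/2}/Z_G(\nu)$, where
\[ Z_G(y)=\int_{\Pp_G}e^{-y\phi(\Omega)/2}\,d\Omega. \]

\subsection{Posterior}

The prior is updated with $L_n^\alpha$. Put $t=\nu+\alpha n$ and $\lambda=\frac12\log(t/\nu)$. By \eqref{e:phi}, the posterior $\Pi^n$ is
\begin{equation}\label{e:post}
\pi^n(\Omega\mid G)=\frac{e^{-t\phi(\Omega)/2}}{Z_G(t)},\qquad
\pi^n(G)\propto\pi(G)\,L_n^\alpha(\hO_G)\,e^{\psi(G)},
\end{equation}
where, normalizing by the empty graph,
\[ \psi(G)=\log\frac{Z_G(t)}{Z_G(\nu)}-\log\frac{Z_\varnothing(t)}{Z_\varnothing(\nu)}. \]
We call this the \emph{exact version}. Liu and Martin compute with the \emph{Laplace version}, in which $\psi(G)=-\lambda|G|$. Our results cover both.

\section{Posterior concentration properties}\label{s:main}

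\subsection{Setup and assumptions}

The true matrix $\Os$ has graph $\Gs$, with $s$ edges and maximal degree $\Delta$. Write $p_\Omega$ for the $\mathsf N_p(0,\Omega^{-1})$ density, and set
\[ H^2(\Omega,\Omega')=1-\int\sqrt{p_\Omega p_{\Omega'}},\qquad
\bar H(\Omega,\Omega')=\inf_D H(D\Omega D,\Omega'), \]
where $D$ runs over positive diagonal matrices. Thus $\bar H$ is the Hellinger distance up to a change of units. It obeys the triangle inequality, because rescaling both arguments preserves $H$. Let $\bar\Omega$ be the rescaling of $\Omega$ with unit diagonal. Its off-diagonal entries are the partial correlations, up to sign.

For $J\ge1$, the number of \emph{weak edges} is
\[ w_J=\#\{ij\in\Gs: n(\bar\omega^\star_{ij})^2<J\kappa_J^2\log p\},\qquad
\kappa_J=\begin{cases}\lmax(\bar\Omega^\star)&\text{if }Js\log p\le n,\\ \Delta+1&\text{otherwise.}\end{cases} \]
The smallest eigenvalue plays no role. Moreover, $\lmax(\bar\Omega^\star)$ is at most the chromatic number $\chi\le\Delta+1$ of $\Gs$. Indeed, splitting $x=\sum_jx_j$ over color classes gives $x^\top\bar\Omega^\star x\le\chi\sum_jx_j^\top\bar\Omega^\star x_j=\chi\|x\|^2$.

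\begin{condP}
For constants $\alpha\in(0,1]$, $a>a'>0$ and $K\ge1$,
\[ \delta-2\ge\max(K^{-1},np^{-K})\quad\text{and}\quad 2\le\bar q\le\frac{\alpha(a-a')}{12a}\,n. \]
\end{condP}

There is no upper bound on $\delta$, and $\alpha=1$ is allowed. A fixed $\delta$ is allowed when $p$ exceeds a positive power of $n$. If $p=o(n)$, we may take $\bar q=p$, so that no graph is excluded. Below, $c$ and $C$ are positive constants that depend only on $(\alpha,a,a',K)$ and may change between appearances.

\subsection{Recovery}

Let $\bar s=s$ for the Laplace version and $\bar s=s\log(e+s/\nu)$ for the exact version. In particular, $\bar s\le2s$ whenever $\delta\ge s+2$.

\begin{thm}\label{t:rate}
Assume Condition~P$'$. There are constants $J$ and $C$, depending only on $(\alpha,a,a',K)$, with the following property. For any positive definite $\Os$ with $q(\Gs)\le\bar q$, put
\[ r=r(\Os)=\bar s+w_J\log p+p^{2-a'}. \]
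Then, for every $x>0$,
\begin{align}
\E_{\Os}\Pi^n\{n\bar H^2(\Omega,\Os)+|G\triangle\Gs|\log p>C(r+x)\}&\le e^{-x},\label{e:rate1}\\
\E_{\Os}\Pi^n\{nH^2(\Omega,\Os)>C(p+r+x)\}&\le e^{-x}.\label{e:rate2}
\end{align}
These transfer to the Frobenius norm through the inequalities
\begin{equation}\label{e:frob}
\|\Omega-\Os\|_F\le C\lmax(\Os)H(\Omega,\Os),\qquad
\|\bar\Omega-\bar\Omega^\star\|_F\le C\lmax(\bar\Omega^\star)\bar H(\Omega,\Os),
\end{equation}
each valid when the distance on its right is below an absolute constant.
\end{thm}

\begin{proof} See Appendix~\ref{a:rate}. \end{proof}

Consider first the setting of Liu and Martin, where $p$ grows as a power of $n$ below one, $\delta$ is fixed, and $a>1$. Take $a'=1$ and use $\bar s+w_J\log p\le Cs\log p$. For large $n$ and \emph{every} positive definite $\Os$, we get
\[ \E_{\Os}\Pi^n\{H^2(\Omega,\Os)>C(p+s\log p)/n\}\le e^{-p}. \]
For the Laplace version, or for $\delta\ge s+2$, the rate improves to $(p+s+w_J\log p)/n$.

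Next take $a>a'=2$, $\delta=n$, and the largest permitted $\bar q$. For $1\le s\le\bar q/2$, the rate for $\bar H^2$ is $(s+w_J\log p)/n$, whatever the value of $p$. If the degrees are bounded and the non-zero partial correlations are bounded away from zero, the posterior is therefore consistent as soon as $s+\log p=o(n)$.

Exact sparsity is not needed either.

\begin{cor}\label{c:oracle}
Under Condition~P$'$, every positive definite $\Os$ satisfies
\[ \E_{\Os}\int\bar H^2(\Omega,\Os)\,d\Pi^n\le C\inf_{\Omega^\circ}\{\mathrm{KL}(p_{\Os},p_{\Omega^\circ})+r(\Omega^\circ)/n\}, \]
where $\Omega^\circ$ runs over matrices whose graph is in the support of $\pi$. The same holds for $H$ after adding $Cp/n$.
\end{cor}

\begin{proof} See Appendix~\ref{a:rate}. \end{proof}

\subsection{Exact radius}

Now let $n\to\infty$, with $p$, $\Os$ and $\delta$ depending on $n$. We treat two choices of distance $\D$ and parameter count $\sigma$:
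\[ \text{(A)}\quad\D=\bar H,\ \ \sigma=s;\qquad\qquad\text{(B)}\quad\D=H,\ \ \sigma=p+s. \]
The symbol $o_P$ refers to the joint law of the data and a posterior draw $(G,\Omega)$.

\begin{thm}\label{t:exact}
Assume Condition~P$'$ with fixed constants, where $a'\ge2$ in case (A) and $a'>1$ in case (B). Suppose that $q(\Gs)\le\bar q$, that $\sigma\to\infty$, that $\sigma=o(n)$, and that $w_J\log p=o(\sigma)$ for each fixed $J$. For the exact version, suppose also that $\sigma=o(\delta)$. Then $|G\triangle\Gs|\log p=o_P(\sigma)$, and
\[ \D^2(\Omega,\Os)=\Big\{1+\frac nt+o_P(1)\Big\}\frac{\sigma}{8n},\qquad
\D^2(\hO_G,\Os)=\{1+o_P(1)\}\frac{\sigma}{8n}. \]
In case (B), moreover,
\[ \|\Omega-\Os\|_F^2=(1+n/t)\,\mathrm{CR}_n+o_P\{\lmax^2(\Os)\,\sigma/n\}, \]
where $\mathrm{CR}_n$ is the Cram\'er--Rao bound for the squared Frobenius risk at $\Os$ in the model $\Pp_{\Gs}$.
\end{thm}

\begin{proof} See Appendix~\ref{a:exact}. \end{proof}

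The last remainder is $o_P(\mathrm{CR}_n)$ when the condition number is bounded. The assumption on $w_J$ holds, for example, if the degrees are bounded and the smallest non-zero partial correlation is of larger order than $(\log p/n)^{1/2}$ in absolute value. So, with $\delta=n$, the theorem covers the AR(1) and AR(2) models simulated by Liu and Martin for every sequence $p\to\infty$ with $p=o(n)$.

The term $n/t$ measures the spread of the posterior, and it vanishes when $\delta/n\to\infty$. The next result shows that the remaining constant is optimal near each $\Os$, and that weak edges do cost a logarithm.

\begin{thm}\label{t:lower}
Let $\Psi^n$ be any data-dependent distribution on positive definite matrices, for example a posterior or the point mass at an estimator.

(i) In case (A) or (B), let $\Os$ be any sequence with $\sigma\to\infty$ and $\sigma=o(n)$. Put $\mathcal N_R=\{\Omega'\in\Pp_{\Gs}:8nH^2(\Omega',\Os)\le R\sigma\}$. For every $\eta\in(0,1)$,
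\[ \lim_{R\to\infty}\limsup_{n\to\infty}\inf_{\Omega'\in\mathcal N_R}\E_{\Omega'}\Psi^n\{8n\D^2(\Omega,\Omega')\le(1-\eta)\sigma\}=0. \]

(ii) For each $\eta\in(0,1)$ there is $c_\eta>0$ such that, if $p$ is large and $1\le w\le\min(p^{2-\eta},n/\log p)$, then some $\Omega'$ with $w$ edges, all weak, satisfies
\[ \E_{\Omega'}\Psi^n\{n\bar H^2(\Omega,\Omega')\ge c_\eta w\log p\}\ge1/7. \]
\end{thm}

\begin{proof} See Appendix~\ref{a:lower}. \end{proof}

\subsection{Technical remarks}

A statement that is uniform over $\Pp_{\Gs}$ requires removing the sieve. The sieve of Liu and Martin bounds the eigenvalues of the prior center by a deterministic $\xi_n$, so the posterior scale matrix satisfies $\widetilde\Sigma_G\succeq\nu\xi_n^{-1}I$. Polar coordinates on $\Pp_G$ show that, given $X$ and $G$, $\tr(\widetilde\Sigma_G\Omega)$ is chi-square with $p(\delta+\alpha n)+2|G|$ degrees of freedom. The posterior mean of $\tr\,\Omega$ therefore has a bound that does not depend on the data. Multiplying $\Os$ by a large scalar then drives $H(\Omega,\Os)$ to one. Hence the Hellinger assertion of their Theorem~1 needs some restriction on $\Os$, such as their eigenvalue assumption. The posterior \eqref{e:post} is equivariant under changes of units and avoids this problem.

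Decomposability enters their proof through a formula for $G$-Wishart moments. We use only convexity and volume estimates, which hold for every graph. The randomness of the prior center is handled by a finite-sample bound on the likelihood ratio statistic, Lemma~\ref{l:lr}.

\section{Concluding remarks}\label{s:end}

With a large shape parameter and few weak edges, the empirical $G$-Wishart posterior loses nothing to first order from not knowing the graph. Several questions remain. We do not know whether $\bar s$ can be replaced by $s$ for the exact version with bounded $\delta$. We have not optimized the weak-edge threshold or the term $p^{2-a'}$. We bound the number of wrong edges, but do not prove that it is zero. Finally, our results do not address the cost of sampling from the posterior.

\appendix

\section{Proofs of the theorems}

\subsection{Proof of Theorem~\ref{t:rate}}\label{a:rate}

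For $G$ in the support of $\pi$, put $u=|G\setminus\Gs|$ and $v=|\Gs\setminus G|$. Let $S$ be the set of non-isolated vertices of $G\cup\Gs$. Matrices in $\Pp_{G\cup\Gs}$ consist of a block on $S$ and a diagonal part. The likelihood, its maximizers and the conditional posterior factor accordingly. Define
\[ B(\Omega,\Omega')=\log|\tfrac12(\Omega+\Omega')|-\tfrac12\log|\Omega|-\tfrac12\log|\Omega'|, \]
so that $H^2=1-e^{-B/2}\le B/2$. Write $B_S=B(\Omega_S,\Os_S)$, and let $\phi_S$ be the contribution of the block $S$ to $\phi$. Coordinates outside $S$ can be matched exactly by rescaling, so
\begin{equation}\label{e:block}
\bar H^2(\Omega,\Os)=\bar H^2(\Omega_S,\Os_S)\le B_S/2 .
\end{equation}
We need three lemmas.

\begin{lem}\label{l:lr}
Let $V$ be a $k$-dimensional space of symmetric $q\times q$ matrices that contains the true precision matrix of $n$ independent centered Gaussian vectors. Let $\Lambda$ be the maximal log-likelihood ratio, relative to the truth, over positive definite matrices in $V$. For every integer $m$ with $q+1\le m\le n$,
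\[ \E\,e^{(1-m/n)\Lambda}\le(en/m)^k. \]
\end{lem}

\begin{proof} See Appendix~\ref{b:lr}. \end{proof}

\begin{lem}\label{l:gw}
Assume Condition~P$'$, and let $G$ and $\Gs$ be in the support of $\pi$. Let $S$ be any union of components of $G$, and $k$ the number of vertices plus edges of $G$ in $S$. The following hold uniformly in the data.

(a) $\int e^{t\phi_S/4}\,d\Pi^n(\cdot\mid G)\le2^k$.

(b) $\psi(G)-\psi(\Gs)\le\lambda v+C(u+\bar s)$.

(c) If $|G|=o(\nu)$, then $\psi(G)=-\lambda|G|+o(|G|)$.

(d) Let $k=o(t)$ and $\hO=(\hO_G)_S$. Given $G$, on a set of posterior probability tending to one, the density of $\hO^{-1/2}(\Omega_S-\hO)\hO^{-1/2}$ is at most $e^{o(k)}$ times a centered isotropic Gaussian density in $k$ dimensions, with variance $\{2+o(1)\}/t$ for the Frobenius inner product.
\end{lem}

\begin{proof} See Appendix~\ref{b:gw}. \end{proof}

\begin{lem}\label{l:sep}
The inequalities \eqref{e:frob} hold. Also, there is an absolute $c>0$ such that, for all $J\ge1$, $\eta\in(0,1]$ and $\Omega\in\Pp_G$,
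\[ nB_S\ge c\,\eta J\,(v-w_J-\eta u)\log p. \]
\end{lem}

\begin{proof} See Appendix~\ref{b:sep}. \end{proof}

Set
\[ \eps=\frac{a-a'}{4a},\qquad\theta=1-2\eps,\qquad c_0=\alpha\eps,\qquad m=\lfloor\eps n\rfloor. \]
Condition~P$'$ gives $|S|+1\le3\bar q-1\le m$, $n/m\le2/\eps$ and $\lambda\le K\log p$. Let $\ell$ be the log-likelihood ratio relative to $\Os$ for the coordinates in $S$. Put $\ell_G=\max_{\Pp_G}\ell$ and $\Lambda=\ell_{G\cup\Gs}\ge0$. The model $\Pp_{G\cup\Gs}$ has dimension at most $3(s+u)$ on $S$, so Lemma~\ref{l:lr} gives
\begin{equation}\label{e:mgf}
\E\,e^{(1-\eps)\Lambda}\le e^{C(s+u)}.
\end{equation}

We bound a posterior probability by a fractional power of the posterior odds, as in Belitser and Ghosal (2020). Since $\ell_{\Gs}\ge0$, Lemma~\ref{l:gw}(b) yields
\begin{equation}\label{e:odds}
\pi^n(G)\le\Big\{\frac{\pi^n(G)}{\pi^n(\Gs)}\Big\}^\theta
\le\exp\{\theta\alpha\ell_G-\theta au\log p+(a+K)v\log p+C(u+\bar s)\}.
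\end{equation}
Next we use the midpoint device for convex models (van de Geer, 2000). For $\Omega\in\Pp_G$,
\[ \ell(\Omega)+nB_S=2\ell\{(\Omega+\Os)/2\}\le2\Lambda. \]
Also $\ell(\Omega)=\ell_G-n\phi_S/2$, $\ell_G\le\Lambda$ and $\theta\alpha\ge c_0$. Hence
\[ \theta\alpha\ell_G+c_0nB_S\le(\theta\alpha-c_0)\ell_G+2c_0\Lambda+c_0n\phi_S/2\le(1-\eps)\Lambda+t\phi_S/4. \]
Combining this with \eqref{e:mgf}, \eqref{e:odds} and Lemma~\ref{l:gw}(a),
\begin{equation}\label{e:one}
\E\Big[\pi^n(G)\int e^{c_0nB_S}d\Pi^n(\cdot\mid G)\Big]\le p^{-\theta au+(a+K)v}\,e^{C(u+\bar s)}.
\end{equation}

Let $a_1=a+K+1$. Apply Lemma~\ref{l:sep} with $\eta=\eps a/a_1$ and a sufficiently large constant $J$ to get
\[ \tfrac12c_0nB_S\ge\{a_1(v-w_J)-\eps au\}\log p. \]
Put $c_1=\min(c_0/2,\eps a,1)$ and $Y_S=nB_S+(u+v)\log p$. Then
\[ c_1Y_S\le c_0nB_S+\{2\eps au-(a+K)v+a_1w_J\}\log p. \]
Since $(\theta-2\eps)a=a'$, it follows from \eqref{e:one} that
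\[ \E\Big[\pi^n(G)\int e^{c_1Y_S}d\Pi^n(\cdot\mid G)\Big]\le p^{-a'u+a_1w_J}\,e^{C(u+\bar s)}. \]
Summing over the sets of deleted and added edges gives
\begin{equation}\label{e:master}
\E\int e^{c_1Y_S}\,d\Pi^n\le2^s\,(1+e^Cp^{-a'})^{p^2}\,p^{a_1w_J}e^{C\bar s}\le e^{Cr}.
\end{equation}
Markov's inequality and \eqref{e:block} prove \eqref{e:rate1}.

For \eqref{e:rate2}, write $B(\Omega,\Os)=B_S+\sum_{i\notin S}B_{\{i\}}$. For the single coordinate $i$, with maximal log-likelihood ratio $\Lambda_i$, the midpoint inequality gives $c_0nB_{\{i\}}\le c_0\Lambda_i+t\phi_{\{i\}}/4$. These coordinates are independent of each other and of those in $S$, and the right side of \eqref{e:odds} involves only the latter. By Lemmas~\ref{l:lr} and~\ref{l:gw}(a), each $i\notin S$ multiplies the bound \eqref{e:one} by at most $4e/\eps$. Therefore
\begin{equation}\label{e:master2}
\E\int e^{c_1Y_{\{1,\dots,p\}}}\,d\Pi^n\le e^{C(p+r)},
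\end{equation}
which proves \eqref{e:rate2}.

For Corollary~\ref{c:oracle}, apply \eqref{e:master} with truth $\Omega^\circ$. The entropy inequality $\E_Pf\le\mathrm{KL}(P,P')+\log\E_{P'}e^f$, used for the two joint laws of $(X,G,\Omega)$, gives
\[ c_1n\,\E_{\Os}\int\bar H^2(\Omega,\Omega^\circ)\,d\Pi^n\le n\,\mathrm{KL}(p_{\Os},p_{\Omega^\circ})+Cr(\Omega^\circ). \]
The triangle inequality and $\bar H^2\le\mathrm{KL}$ finish the proof. For $H$, use \eqref{e:master2}. \qed

\subsection{Proof of Theorem~\ref{t:exact}}\label{a:exact}

In case (A), keep $S$ as above. In case (B), take $S=\{1,\dots,p\}$; Lemma~\ref{l:lr} still applies, since $p=o(n)$. All matrices are restricted to $S$, the inner product is the Frobenius one, and $P_V$ is the orthogonal projection onto $V$. Note that $\sigma\to\infty$ forces $p\to\infty$.

\emph{Step 1: local coordinates.} For symmetric $x$, put
\[ \Omega_x=\Omega^{\star1/2}(I+\sqrt{2/n}\,x)\Omega^{\star1/2},\qquad z=\sqrt{n/2}\,(I-\Omega^{\star1/2}\hS\Omega^{\star1/2}). \]
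Let $V_G$ be the span of $\Omega^{\star-1/2}\Pp_G\Omega^{\star-1/2}$, and write $V^\star=V_{\Gs}$ and $V'=V_{G\cup\Gs}$. The orthogonal complement $U$ of $V^\star$ in $V'$ has dimension $u$.

For $D=\mathrm{diag}(d_i)$, put $N=\Omega^{\star1/2}(D-I)\Omega^{\star-1/2}$. As the $d_i$ range over the reals, the matrices $N+N^\top$ form a subspace $T\subseteq V^\star$. Its dimension is $|S|$, because
\begin{equation}\label{e:N}
\|N+N^\top\|^2=2\|N\|^2+2\|D-I\|^2.
\end{equation}
Let $Q=P_{T^\perp}$ in case (A), and let $Q$ be the identity in case (B). In both cases $QP_{V^\star}$ is a projection of rank $\sigma$. Its range does not depend on $G$, since a vertex isolated in $\Gs$ contributes the same direction to $T$ and to $V^\star$.

We claim that, uniformly over $\|x\|^2,\|y\|^2=O(\sigma)$ and with non-random remainders,
\begin{align}
\ell(\Omega_x)&=\langle z,x\rangle-\tfrac12\|x\|^2+o(\sigma),\label{e:lan}\\
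8n\D^2(\Omega_x,\Omega_y)&=\|Q(x-y)\|^2+o(\sigma).\label{e:geo}
\end{align}
Taylor expansion of the log-determinant gives \eqref{e:lan}, and \eqref{e:geo} for $H$, with errors $O(\sigma^{3/2}n^{-1/2})$ whatever the size of the matrices.

For $\bar H$, it suffices to consider $D$ with $H(D\Omega_xD,\Omega_y)\le H(\Omega_x,\Omega_y)$. The triangle inequality then gives $H^2(D\Os D,\Os)=O(\sigma/n)$. Hence $A=\Omega^{\star-1/2}D\Os D\Omega^{\star-1/2}=(I+N)^\top(I+N)$ satisfies $\|A-I\|^2=O(\sigma/n)$, by \eqref{e:Blow} below. It follows that
\[ \|N\|^2\le\|N\|^2+2\sum_i(d_i-1-\log d_i)=\tr(A-I)-\log|A|=O(\sigma/n). \]
Conversely, by \eqref{e:N}, each element of $T$ with squared norm $O(\sigma/n)$ comes from a positive $D$ with $\|N\|^2=O(\sigma/n)$. For all such $D$, the coordinate of $D\Omega_xD$ is $x+\sqrt{n/2}\,(N+N^\top)+o(\sqrt\sigma)$. Minimizing over $D$ proves \eqref{e:geo}.

\emph{Step 2: localization.} We have $r=O(\sigma)$. By \eqref{e:master} or \eqref{e:master2}, there is a constant $M$ such that $Y_S\le M\sigma$ with probability tending to one. On that event, Lemma~\ref{l:sep} with $\eta=J^{-1/2}$ gives
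\[ v\log p\le w_J\log p+CMJ^{-1/2}\sigma. \]
Letting $J\to\infty$ slowly, we find $\gamma_n\to0$ such that, with probability tending to one, $G$ belongs to
\[ \mathcal G_n=\{G:q(G)\le\bar q,\ u\log p\le M\sigma,\ v\log p\le\gamma_n\sigma\}. \]
At most $p^{2j}$ edge sets have size at most $j$. So $\mathcal G_n$ has $e^{O(\sigma)}$ members, and only $e^{o(\sigma)}$ sets of deleted edges occur in it. By Lemma~\ref{l:lr} and a union bound, for a large constant $M'$, the event
\[ \mathcal E=\{\Lambda\le M'\sigma\text{ for all }G\in\mathcal G_n\} \]
has probability tending to one.

On $\mathcal E$, we have $\|P_{V'}z\|^2\le4M'\sigma$ for large $n$. Otherwise \eqref{e:lan}, at the multiple of $P_{V'}z$ with squared norm $4M'\sigma$, would give $\Lambda\ge2M'\sigma-o(\sigma)$. Now \eqref{e:lan} and concavity show that $\ell(\Omega_x)\le-\sigma$ for $x\in V'$ outside a ball of radius $O(\sqrt\sigma)$. Consequently, for every subspace $F\subseteq V'$,
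\begin{equation}\label{e:max}
\Lambda_F:=\max_{x\in F}\ell(\Omega_x)=\tfrac12\|P_Fz\|^2+o(\sigma),
\end{equation}
and any $x\in V'$ with $\ell(\Omega_x)\ge\Lambda-o(\sigma)$ equals $P_{V'}z+o(\sqrt\sigma)$. These statements are uniform over $\mathcal G_n$.

\emph{Step 3: the graph and the center.} Put $\Gamma=\Lambda-\ell_G\ge0$. On $\mathcal E$, for $G\in\mathcal G_n$, \eqref{e:max} gives $\ell_G-\ell_{\Gs}=\Lambda_U-\Gamma+o(\sigma)$. Also $\psi(G)-\psi(\Gs)=\lambda(v-u)+o(\sigma)$, by definition for the Laplace version and by Lemma~\ref{l:gw}(c) for the exact one. As $(\lambda+a\log p)v=o(\sigma)$, the first inequality in \eqref{e:odds} implies
\[ \pi^n(G)\,e^{c_1(\Lambda_U+\Gamma+u\log p)}\le\exp\{(1-\eps)\Lambda_U-a'u\log p+o(\sigma)\}. \]
Lemma~\ref{l:lr}, applied to the space $\Omega^{\star1/2}(U+\mathbb RI)\Omega^{\star1/2}$, gives $\E e^{(1-\eps)\Lambda_U}\le C^{u+1}$. Therefore
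\[ \E\Big[1_{\mathcal E}\sum_{G\in\mathcal G_n}\pi^n(G)\,e^{c_1(\Lambda_U+\Gamma+u\log p)}\Big]\le\exp\{Cp^{2-a'}+o(\sigma)\}=e^{o(\sigma)}. \]
By Markov's inequality, $\Lambda_U+\Gamma+u\log p=o_P(\sigma)$. This proves the claim about $|G\triangle\Gs|$. It also shows, by Step 2, that the coordinate $\hat x$ of $\hO_G$ satisfies
\begin{equation}\label{e:center}
\hat x=P_{V'}z+o_P(\sqrt\sigma)=P_{V^\star}z+o_P(\sqrt\sigma).
\end{equation}

\emph{Step 4: the radius.} Let $\tau$ be the squared Hilbert--Schmidt norm of $QP_{V^\star}$. We use only that $Q$ is a contraction and that $QP_{V^\star}$ is non-random with rank at most $\sigma$.

We can write $QP_{V^\star}z=n^{-1/2}\sum_i\xi_i$, where the $\xi_i$ are iid and centered. Their covariance has norm at most one and trace $\tau$. Their coordinates are centered Gaussian quadratic forms of variance at most one, so $\E\|\xi_i\|^4\le C\sigma^2$. Thus $\|QP_{V^\star}z\|^2$ has mean $\tau$ and variance at most $2\sigma+C\sigma^2/n$. With \eqref{e:center}, this gives
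\[ \|Q\hat x\|^2=\tau+o_P(\sigma). \]

Let $x$ be the coordinate of $\Omega$. Condition on $(X,G)$, with $G\in\mathcal G_n$ and $\|\hat x\|^2=O(\sigma)$. The eigenvalues of $\Omega^{\star-1}\hO_G$ are then $1+o(1)$, and $\dim V_G=O(\sigma)$. By Lemma~\ref{l:gw}(d), outside an event of vanishing probability, the law of $x-\hat x$ is at most $e^{o(\sigma)}$ times that of a centered Gaussian $g$ on $V_G$ with covariance eigenvalues $\{1+o(1)\}n/t$. The spaces $V_G$ and $V^\star$ have codimensions $v$ and $u$ in $V'$, and $u+v=o(\sigma)$. Hence
\[ \E_g\|Q(\hat x+g)\|^2=\|Q\hat x\|^2+(n/t)\tau+o(\sigma). \]
Since $n/t\le1/\alpha$, Gaussian concentration shows that a deviation from this mean by any fixed multiple of $\sigma$ has probability exponentially small in $\sigma$. This absorbs the factor $e^{o(\sigma)}$, and so
\begin{equation}\label{e:radius}
\|Qx\|^2=(1+n/t)\tau+o_P(\sigma).
\end{equation}
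For the $Q$ of Step 1 we have $\tau=\sigma$, and \eqref{e:geo} gives both claims about $\D$.

For the Frobenius norm, take instead $Qx=\Omega^{\star1/2}x\,\Omega^{\star1/2}/\lmax(\Os)$. Then $\|\Omega-\Os\|^2=2\lmax^2(\Os)\|Qx\|^2/n$. The Fisher information for $x\in V^\star$ at zero is the identity, so $\mathrm{CR}_n=2\lmax^2(\Os)\tau/n$. Now apply \eqref{e:radius}. \qed

\subsection{Proof of Theorem~\ref{t:lower}}\label{a:lower}

(i) Use Step 1 above with $S=\{1,\dots,p\}$; that step requires only $\sigma=o(n)$. Let $F$ be the range of $QP_{V^\star}$, of dimension $\sigma$, and put $\rho=R/5$. Draw $x$ from $\mathsf N(0,\rho I_F)$ conditioned on $\mathbb B=\{\|x\|^2\le4\rho\sigma\}$, and draw the data from $\Omega_x$. By \eqref{e:geo}, $\Omega_x\in\mathcal N_R$ for large $n$.

For any matrix $\Omega$, the set
\[ \{x\in\mathbb B:8n\D^2(\Omega,\Omega_x)\le(1-\eta)\sigma\} \]
lies in a ball of $F$ with squared radius $(1-\eta/2)\sigma$. Indeed, if the set is non-empty, then $\Omega$, after rescaling in case (A), equals $\Omega_y$ with $\|y\|^2=O(\sigma)$, and \eqref{e:geo} applies.

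By \eqref{e:lan}, the density of $x$ given the data is within a factor $e^{o(\sigma)}$ of that of
\[ \mathsf N\Big(\frac{\rho}{1+\rho}P_Fz,\ \frac{\rho}{1+\rho}I_F\Big)\quad\text{conditioned on }\mathbb B. \]
Take $\rho\ge4$ with $\rho/(1+\rho)>1-\eta/4$. If $\|P_Fz\|^2\le2\rho\sigma$, this Gaussian gives $\mathbb B$ probability at least $1/2$ for large $n$. By Anderson's (1955) inequality and the chi-square lower tail, it gives each ball of squared radius $(1-\eta/2)\sigma$ a probability exponentially small in $\sigma$. The average over $x$ of the probability in the theorem is therefore at most $\mathsf P(\|P_Fz\|^2>2\rho\sigma)+o(1)$.

Given $x$, the vector $P_Fz$ has mean $x+o(\sqrt\sigma)$ and covariance of norm $1+o(1)$, so $\E\|P_Fz-x\|^2\le2\sigma$. Also $\|x\|^2/\sigma\to\rho$ in probability. Markov's inequality bounds the last probability by $C/\rho+o(1)$, which proves (i).

(ii) This is the usual Fano argument. We use two facts from Massart (2007, Lemma~4.10 and Corollary~2.18). First, a set of size $N\ge4w$ has a family of $w$-subsets with pairwise symmetric differences at least $w/2$ and log-cardinality at least $0.23\,w\log(N/w)$. Second, if the pairwise divergences in a finite family of distributions are at most half its log-cardinality, every test errs with probability at least $1/7$ under some member.

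Apply the first fact to the $\binom p2$ possible edges. To each resulting graph, with adjacency matrix $E$, associate $I+\gamma(\log p/n)^{1/2}E$ for a small $\gamma$. These matrices are within $\sqrt2\gamma$ of $I$ in Frobenius norm, and all their edges are weak. Their pairwise $n$-sample divergences are at most $C\gamma^2w\log p$, while the log-cardinality is at least $c\eta w\log p$. By \eqref{e:frob}, their pairwise values of $n\bar H^2$ are at least $c\gamma^2w\log p$. Choose $\gamma$ small in terms of $\eta$, and apply the second fact to the test that selects the member nearest to a draw from $\Psi^n$. \qed

\section{Other proofs}

\subsection{Proof of Lemma~\ref{l:lr}}\label{b:lr}

A bound of this form for the multinomial model is due to Agrawal (2020). Our proof uses the exponential tilting behind saddlepoint approximations (Daniels, 1954) and two facts about log-concave densities. Their marginals are log-concave (Pr\'ekopa, 1973). A log-concave density $f$ on $\mathbb R^k$ with mean $\mu$ satisfies $\sup f\le e^kf(\mu)$ (Fradelizi, 1997).

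Let $Y_j$ be the projection onto $V$ of the sample covariance of the first $j$ observations. For $j\ge q+1$ and precision $\Omega$, that covariance has a log-concave density proportional to
\[ W\mapsto|\Omega|^{j/2}|W|^{(j-q-1)/2}e^{-j\tr(\Omega W)/2}. \]
So $Y_j$ has a log-concave density $f_{j,\Omega}$. It is positive and continuous on the open cone $\mathcal Y=\{P_VW:W\succ0\}$.

For $y\in\mathcal Y$, let $\Omega(y)$ maximize $\frac12\{\log|\Omega|-\log|\Os|-\langle y,\Omega-\Os\rangle\}$ over positive definite $\Omega\in V$, and let $\mathcal I(y)$ be the maximum. Then $\Lambda=n\mathcal I(Y_n)$ and $P_V\Omega(y)^{-1}=y$. The form of the Wishart density gives
\[ f_{j,\Os}(y)=e^{-j\mathcal I(y)}f_{j,\Omega(y)}(y). \]
Now $Y_n$ is $(m/n)Y_m$ plus an independent term, and $Y_m$ has mean $y$ under $\Omega(y)$. Hence
\[ f_{n,\Omega(y)}(y)\le(n/m)^k\sup f_{m,\Omega(y)}\le(en/m)^kf_{m,\Omega(y)}(y). \]
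It follows that
\[ \E e^{(n-m)\mathcal I(Y_n)}=\int_{\mathcal Y}e^{-m\mathcal I(y)}f_{n,\Omega(y)}(y)\,dy\le(en/m)^k\int_{\mathcal Y}f_{m,\Os}(y)\,dy=(en/m)^k, \]
as claimed. \qed

\subsection{Proof of Lemma~\ref{l:gw}}\label{b:gw}

Work on the block $S$, with $q=|S|$, and write $\phi$ and $Z$ for the corresponding functions. Ratios of values of $Z$ do not depend on the normalization of Lebesgue measure. We use the one induced by the norm $\varrho=\|\hO^{-1/2}(\Omega-\hO)\hO^{-1/2}\|_F$. Let $g(x)=x-\log(1+x)$. Then $g(x)\ge x^2/\{2(1+|x|)\}$, and $g(x)\le x^2$ for $|x|\le1/2$. Summing over eigenvalues gives bounds familiar from the theory of self-concordance (Nesterov and Nemirovskii, 1994):
\begin{equation}\label{e:sc}
\phi\ge\frac{\varrho^2}{2(1+\varrho)};\qquad
\phi\le\varrho^2\ \text{ and }\ \phi=\{1+O(\varrho)\}\frac{\varrho^2}2\quad\text{if }\varrho\le\tfrac12.
\end{equation}
The ball $\varrho\le1/2$ lies inside the cone.

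\emph{Part (a).} By convexity, $\phi\{(\Omega+\hO)/2\}\le\phi(\Omega)/2$. A change of variables gives $Z(y/2)\le2^kZ(y)$ for all $y>0$. Take $y=t$.

\emph{Part (b).} This is immediate for the Laplace version. For the exact version we first prove two estimates.

Integrating over the ball of radius $\frac12\{k/(y+k)\}^{1/2}$ gives $Z(y)\ge c^k(y+k)^{-k/2}$. By \eqref{e:sc}, for $j\ge1$ the set $\{\phi\le jk/y\}$ lies in a ball of radius $4j\sqrt{k(y+k)}/y$. Hence
\[ Z(y)\le\sum_{j\ge1}e^{-(j-1)k/2}\big(Cj\sqrt{y+k}/y\big)^k\le\big(C\sqrt{y+k}/y\big)^k. \]
These two bounds give the first estimate,
\begin{equation}\label{e:Z1}
\big|\log\{Z(t)/Z(\nu)\}+k\lambda\big|\le Ck\log(e+k/\nu).
\end{equation}
The second estimate is that, if $2q\le t$,
\begin{equation}\label{e:Z2}
\log\{Z(t)/Z(\nu)\}\le-q\lambda+Ck.
\end{equation}

To prove \eqref{e:Z2}, write $\Omega=D\bar\Omega D$. The Jacobian is $2^q\prod_id_i^{m_i}$, where $m_i=1+\deg_G(i)\le t/2$ and $\sum_im_i\le2k$. For fixed $\bar\Omega$, $\phi$ is a positive definite quadratic form in $d$, minus $2\sum_i\log d_i$, plus a constant. Let $d^0$ be its minimizer, and put $d_i=d_i^0(1+\xi_i)$. Then
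\[ \phi=\phi_0+\xi^\top\Xi\,\xi+2\sum_ig(\xi_i),\qquad\phi_0\ge0,\quad\Xi\succ0. \]
As $t\ge\nu$, it suffices to show that $F(t)\le C^k(\nu/t)^{q/2}F(\nu)$, where
\[ F(y)=\int_{(-1,\infty)^q}e^{-y\xi^\top\Xi\xi/2}\prod_i(1+\xi_i)^{m_i}e^{-yg(\xi_i)}\,d\xi. \]
We have $(1+x)e^{-g(x)}\le2$ and $tg(x)/2\ge(\sqrt t\,|x|-1)/8$. Let $\mathcal C$ be the centered cube of side $K^{-1/2}$. Since $\nu\ge1/K$, the condition $\sqrt\nu\,\xi\in\mathcal C$ implies $|\xi_i|\le1/2$ and $\nu g(\xi_i)\le1/4$. Therefore
\[ F(t)\le C^kt^{-q/2}\int_{\mathbb R^q}e^{-\zeta^\top\Xi\zeta/2-\|\zeta\|_1/8}\,d\zeta,\qquad
F(\nu)\ge c^k\nu^{-q/2}\int_{\mathcal C}e^{-\zeta^\top\Xi\zeta/2}\,d\zeta. \]
Tile $\mathbb R^q$ by translates of $\mathcal C$. By Anderson's inequality, no translate has a larger Gaussian integral than $\mathcal C$ itself. The suprema of $e^{-\|\zeta\|_1/8}$ over the tiles sum to at most $C^q$. This proves \eqref{e:Z2}.

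Now let $S$ be the set of non-isolated vertices of $G$, so that $k\le3|G|$ and $2q\le2\bar q\le t$. Each isolated vertex contributes the same non-random factor $z_1$ to $Z_G(t)/Z_G(\nu)$, and $\log z_1=-\lambda+O(1)$ by \eqref{e:Z1}. Thus
\begin{equation}\label{e:psi}
\psi(G)=\log\{Z(t)/Z(\nu)\}-q\log z_1.
\end{equation}
By \eqref{e:Z1} and \eqref{e:Z2},
\[ \big|\psi(G)+\lambda|G|\big|\le C|G|\log(e+|G|/\nu),\qquad\psi(G)\le C|G|. \]
Put $h=C\log\{e+(s+u)/\nu\}$. As $s-v\le|G|\le s+u$, we get
\[ \psi(G)\le-(\lambda-h)_+(s-v)+C(s+u),\qquad-\psi(\Gs)\le(\lambda+h)s. \]
The sum is at most $\lambda v+2hs+C(s+u)$. Finally, $s\log\{e+(s+u)/\nu\}\le\bar s+u$, which proves (b).

\emph{Parts (c) and (d).} Suppose $k/y\to0$, and put $\varrho_0=(k/y)^{1/4}$. By \eqref{e:sc}, the proof of (a) and Markov's inequality, the density $e^{-y\phi/2}/Z(y)$ gives $\{\varrho>\varrho_0\}$ mass at most $2^ke^{-y\varrho_0^2/16}\to0$. On the complement, $y\phi/2=\{1+o(1)\}y\varrho^2/4$ uniformly. An isotropic Gaussian with variance $\{2+o(1)\}/y$ also gives this complement mass tending to one. Hence
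\[ \log Z(y)=\tfrac k2\log(4\pi/y)+o(k). \]
Taking $y=t$ gives (d). Applying the formula at $y=t$ and $y=\nu$ to both terms of \eqref{e:psi} gives (c). \qed

\subsection{Proof of Lemma~\ref{l:sep}}\label{b:sep}

Let $A=\Omega^{\star-1/2}\Omega\,\Omega^{\star-1/2}$ have eigenvalues $a_i$. Then
\begin{equation}\label{e:Blow}
B(\Omega,\Os)=\sum_i\log\frac{1+a_i}{2\sqrt{a_i}}\ge c\min(1,\|A-I\|_F^2)\ge c\min\Big\{1,\frac{\|\Omega-\Os\|_F^2}{\lmax^2(\Os)}\Big\}.
\end{equation}
This gives the first inequality in \eqref{e:frob}. For the rest of the proof, rescale so that $\Os=\bar\Omega^\star$, and put $\kappa=\lmax(\Os)$.

For the second inequality, take any rescaling of $\Omega$, still denoted $\Omega$, with $H(\Omega,\Os)$ small. Then $\|A-I\|_F\le CH(\Omega,\Os)\le1/2$. The columns $b_i$ of $\Omega^{\star1/2}$ are unit vectors, and $\omega_{ii}-1=b_i^\top(A-I)b_i$. So $|\omega_{ii}-1|\le1/2$ and
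\[ \sum_i(\omega_{ii}-1)^2\le\sum_i\|(A-I)b_i\|^2\le\kappa\|A-I\|_F^2. \]
Each row of $\Omega$ has squared norm at most $\lmax(\Omega)\,\omega_{ii}\le C\kappa$. Also $|\bar\omega_{ij}-\omega_{ij}|\le C|\omega_{ij}|(|\omega_{ii}-1|+|\omega_{jj}-1|)$. Thus $\|\bar\Omega-\Omega\|_F$ and $\|\Omega-\Os\|_F$ are both at most $C\kappa\|A-I\|_F$. Take the infimum over rescalings.

We turn to the lower bound on $B_S$. For one omitted edge, a bound of this type appears in Jog and Loh (2015). Here the contributions of many edges must be added. If $Js\log p\le n$, then
\[ \|\Omega_S-\Os_S\|_F^2/\kappa^2\ge(v-w_J)J\log p/n. \]
The right side is at most one, so \eqref{e:Blow} proves the claim.

Otherwise $\kappa_J=\Delta+1$ with $\Delta\ge1$. At most $\eta u/\Delta$ vertices meet more than $2\Delta/\eta$ added edges, and these vertices meet at most $\eta u$ true edges. So at least $v-w_J-\eta u$ deleted edges are not weak and have both endpoints of degree at most $3\Delta/\eta$ in $G\cup\Gs$. Select one of them, discard all true edges that meet a neighbor of either endpoint in $G\cup\Gs$, and repeat. Each round discards at most $6\Delta^2/\eta$ edges. This yields an induced matching in $G\cup\Gs$ with at least $\eta(v-w_J-\eta u)/(6\Delta^2)$ edges.

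The quantity $e^{-B/2}$ is also the Hellinger affinity between centered Gaussians with \emph{covariances} $\Omega$ and $\Os$. Marginalizing increases affinity, so passing to principal submatrices cannot increase $B$. On the vertices of the matching, $\Omega$ is diagonal and $\Os$ splits into $2\times2$ blocks with eigenvalues at most two. By \eqref{e:Blow}, each block contributes at least $c(\bar\omega^\star_{ij})^2\ge cJ\Delta^2\log p/n$ to $B$. Summing over the blocks completes the proof. \qed

\end{document}
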